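# On the Number of Erdős Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the Erdős matrices, the doubly stochastic matrices that attain equality in the Marcus–Ree inequality. They are exactly the fixed points of a sparse modern Hopfield model that stores all permutation matrices. A known characterization, which matches the closed form of its retrieval map, attaches a threshold to each row and column of a zero pattern, and these thresholds decide whether the pattern belongs to an Erdős matrix. By estimating them entry by entry, we prove that the number of $n\times n$ Erdős matrices is
$$2^{n^2}\Big(1-2n(n+1)2^{-n}-\Theta\big(n^{7/2}e^{-\gamma n}\big)\Big),$$
with an explicit constant $\gamma\approx0.9386$. The last term counts the faces of the Birkhoff polytope that have no Erdős matrix in their relative interior. The bounds available previously differed by a factor $n^{(1+o(1))n}$. We also show that a random pattern of density $p$ starts to carry an Erdős matrix at $(\ln4-1)np=\ln n-\frac12\ln\ln n$, within a window of bounded width.

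## 1 Introduction

We settle the asymptotic enumeration of Erdős matrices, which are also the fixed points of a sparse associative memory.

Marcus and Ree [1959] proved that every doubly stochastic matrix $A$ satisfies
$$\sum_{i,j}a_{ij}^2\le\max_{\pi}\sum_i a_{i\pi(i)},\tag{1.1}$$
where $\pi$ runs over all permutations. Erdős asked when equality holds, and the matrices for which it does now bear his name. Bouthat et al. [2024] found them all for $n=3$. Tripathi [2025] showed that their number $E_n$ is finite for every $n$. Complete lists are known up to $n=6$ [Kushwaha and Tripathi, 2025, Karmakar et al., 2025].

The asymptotic size of $E_n$ has remained unknown. Karmakar et al. [2025] proved that an Erdős matrix is determined by its zero pattern, so $E_n\le2^{n^2}$. In the other direction, every nonzero 0/1 matrix with constant line sums is a multiple of an Erdős matrix. This gives $2^{n^2}n^{-(1+o(1))n}$ examples [Canfield and McKay, 2005]. These bounds do not decide whether the zero patterns of Erdős matrices are rare or typical.

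The problem can be restated in terms of the sparse modern Hopfield model of Hu et al. [2023]. They build an energy from the convex conjugate of the Gini regularizer. Its retrieval map subtracts a threshold and truncates at zero. On the Birkhoff polytope, the same construction has the Erdős matrices as its fixed points. Counting them raises three difficulties.

- **(C1) Coupled thresholds.** There are $2n$ thresholds, and each depends on the whole pattern.
- **(C2) Entrywise positivity.** One negative sum of two thresholds disqualifies a pattern, so mean-square estimates are insufficient.
- **(C3) Rare obstructions.** Disqualified patterns are exponentially rare. To count them, we need estimates that remain valid for very atypical rows and columns.

For (C1), we compare the threshold equations with those of a constant matrix. For (C2), we use a second-order expansion when the pattern is dense, and remove one line at a time when it is sparse. For (C3), we make the expansion deterministic and allow a nearly empty line. Together these steps answer the following question:

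> How many Erdős matrices are there, and what prevents a zero pattern from carrying one?

**Contributions.**

- We prove $E_n\sim2^{n^2}$ and find the next two terms, the last up to a constant factor (Theorem 3.1). Up to equivalence, there are asymptotically $2^{n^2}/(2\,n!^2)$ Erdős matrices.
- We identify the dominant obstruction. Up to transposition, it is a column with two ones, a heavy row through one of them, and a heavy column.
- We locate the density at which random patterns start to carry Erdős matrices (Theorem 3.2). It is about $2.59$ times the density at which perfect matchings appear.

**Organization.** Section 2 introduces the energy and its thresholds. Section 3 presents the counting results. Section 4 gives examples, and Section 5 concludes. Appendix B discusses related works and limitations, and Appendix C contains the full proofs.

**Notations.** We write $\Omega_n$ for the Birkhoff polytope of $n\times n$ doubly stochastic matrices, $\mathbf 1$ for an all-ones vector, and $[t]_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A *pattern* is a matrix $S\in\{0,1\}^{n\times n}$, also viewed as a bipartite graph. A *line* is a row or column. A pattern *carries* $A$ if $s_{ij}=1$ exactly when $a_{ij}\ne0$. It is *feasible* if it carries a member of $\Omega_n$. It is *exceptional* if it is feasible but carries no Erdős matrix. The number of feasible patterns, which is also the number of nonempty faces of $\Omega_n$, is $T_n$.

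## 2 Sparse Hopfield Model on the Birkhoff Polytope

In this section, we first identify Erdős matrices with fixed points, and then estimate their thresholds.

### 2.1 Energy and Fixed Points

Summing the Gini regularizer over the rows of $P\in\Omega_n$ gives $\Psi(P)=\frac12\|P\|_F^2-\frac n2$. Following the construction of Hu et al. [2023], set
$$\Psi^\star(Z)=\max_{P\in\Omega_n}\big[\langle P,Z\rangle-\Psi(P)\big],\qquad \mathcal H(X)=\tfrac12\|X\|_F^2-\tfrac12\Psi^\star(2X).$$
The gradient of $\Psi^\star$ is the Euclidean projection $\Pi$ onto $\Omega_n$. The stationary points of $\mathcal H$ are therefore the fixed points of the retrieval map $\mathcal T(X)=\Pi(2X)$.

**Theorem 2.1 (Fixed Points).** For $A\in\Omega_n$, the following are equivalent:

1. $A$ is an Erdős matrix.
2. $\mathcal T(A)=A$.
3. There are $u,v\in\mathbb R^n$ such that $a_{ij}=u_i+v_j$ whenever $a_{ij}>0$, and $u_i+v_j\ge0$ whenever $a_{ij}=0$.

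We call $u$ and $v$ the *thresholds*. For the pattern $S$ of $A$, they satisfy
$$\sum_j s_{ij}(u_i+v_j)=1\ \text{ for all }i,\qquad \sum_i s_{ij}(u_i+v_j)=1\ \text{ for all }j.\tag{2.1}$$

**Corollary 2.1.1 (Sign Test).** A pattern carries at most one Erdős matrix. If $S$ is connected, then (2.1) is solvable and determines the numbers $w_{ij}=u_i+v_j$. In that case $S$ carries an Erdős matrix if all $w_{ij}>0$, and carries none if some $w_{ij}<0$.

*Proof.* See Appendix C.1. ∎

**Remark 2.1.** The additive form in condition 3 goes back to Brualdi and Dahl [2022]. Its use for Erdős matrices and the uniqueness statement are essentially due to Karmakar et al. [2025]. Our new results concern how often the test succeeds.

### 2.2 Threshold Error Bound

Fix $\eta\in(0,\frac14)$, and call a line *light* if it has at most $\eta n$ ones.

**Definition 2.1 (Tame Pattern).** A pattern $S$ is *tame* if $\|S-\frac12\mathbf1\mathbf1^{\mathsf T}\|\le4\sqrt n$, no row is light, and at most one column is light. If there is a light column, we denote it by $\ell$ and require it to have $k\ge2$ ones.

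Delete the light column, if any. Let $r_i$ and $c_j$ be the row and column sums of the remaining matrix, and let $B$ be that matrix with $\frac12$ subtracted from each entry. Put $\lambda_i=1-s_{i\ell}/k$, or $\lambda_i=1$ if no column is light.

**Lemma 2.1 (Threshold Error).** For large $n$, every tame pattern is connected. If it has a light column, then $w_{i\ell}>0$ for all $i$. For all $i$ and all non-light $j$,
$$\Big|\,n w_{ij}-\Big(\frac{\lambda_i n}{r_i}+\frac n{c_j}-2\Big)\Big|\le\frac{C_0(1+Z_{ij})}{n},\tag{2.2}$$
where $C_0$ depends only on $\eta$, and
$$Z_{ij}=\frac1n\Big(|\mathbf1^{\mathsf T}B\mathbf1|+|(BB^{\mathsf T}\mathbf1)_i|+|(B^{\mathsf T}B\mathbf1)_j|\Big)\le8\sqrt n .$$

*Proof Sketch.* The spectral bound controls the thresholds in Euclidean norm. We substitute this estimate back into (2.1) to isolate the linear fluctuations, which $Z_{ij}$ measures. Appendix C.2 gives the full argument. ∎

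**Remark 2.2.** The light column takes mass about $1/k$ from each row it meets, leaving about $\lambda_i$ for the other entries. Thus $w_{ij}$ is approximately the mean nonzero entry of its row, plus that of its column, minus the overall mean $2/n$.

## 3 Counting Erdős Matrices

We divide the counting problem into two questions:

- **(A)** How many patterns carry an Erdős matrix?
- **(B)** How sparse can a typical pattern be and still carry one?

For (A), define
$$I(t)=\ln2+t\ln t+(1-t)\ln(1-t),\qquad \Phi_\lambda(\rho,\theta)=\frac\lambda\rho+\frac1\theta-2,$$
$$F(\lambda)=\min\big\{I(\rho)+I(\theta):\ \rho,\theta\in(0,1],\ \Phi_\lambda(\rho,\theta)\le0\big\},\qquad \gamma=\ln2+F(\tfrac12).$$

**Theorem 3.1 (Number of Erdős Matrices).** The number of exceptional patterns is
$$T_n-E_n=\Theta\big(n^{7/2}e^{-\gamma n}\,2^{n^2}\big).$$
Consequently,
$$E_n=2^{n^2}\Big(1-\frac{2n(n+1)}{2^n}-\Theta\big(n^{7/2}e^{-\gamma n}\big)\Big).$$

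**Corollary 3.1.1.** Up to row permutations, column permutations and transposition, there are $(1+o(1))\,2^{n^2}/(2\,n!^2)$ Erdős matrices. In almost every Erdős matrix, all nonzero entries equal $(2+o(1))/n$, and both sides of (1.1) equal $2+o(1)$.

*Proof Sketch.* Lemma 2.1 turns a negative $w_{ij}$ into an event involving at most three lines. The most likely such event has $k=2$. Its location can be chosen in about $n^4$ ways, the light column has probability $2^{-n}$, and the two heavy lines have probability of order $n^{-1/2}e^{-nF(1/2)}$. See Appendices C.3 and C.4. ∎

For (B), let $S(n,p)$ be the pattern whose entries are independently equal to one with probability $p$.

**Theorem 3.2 (Critical Sparsity).** Fix $\varepsilon>0$ and suppose $np\ge(1+\varepsilon)\ln n$. Put
$$\omega_n=(\ln4-1)\,np-\ln n+\tfrac12\ln\ln n .$$
The probability that $S(n,p)$ carries an Erdős matrix tends to $1$ if $\omega_n\to+\infty$, and to $0$ if $\omega_n\to-\infty$.

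*Proof Sketch.* The threshold of a line is negative exactly when a weighted count of its ones exceeds $2np$. Up to a bounded error in this count, the weights can be made independent of the line. The count then exceeds $2np$ with probability of order $(np)^{-1/2}e^{-(\ln4-1)np}$ near the critical density. See Appendix C.5. ∎

We make two observations.

1. **Sparse patterns.** Perfect matchings appear at $np\sim\ln n$, when the last empty line disappears [Erdős and Rényi, 1964]. Erdős matrices appear later, when the lines with twice the average number of ones disappear.
2. **Uniform patterns.** At $p=\frac12$, a line with twice the average is full. A full row together with a full column has probability only about $4^{-n}$. This is why the three-line obstruction dominates.

## 4 Worked Examples

**A heavy row and a heavy column.** Let $S$ have ones in the first row, the first column and the diagonal. This pattern is feasible. Solving (2.1) gives
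$$w_{11}=\frac{4-n}{n+2},\qquad w_{1j}=w_{j1}=\frac2{n+2},\qquad w_{ij}=\frac n{n+2}\quad(i,j\ge2).$$
For $n=3$ we recover the known Erdős matrix $\frac15\left(\begin{smallmatrix}1&2&2\\2&3&0\\2&0&3\end{smallmatrix}\right)$. For $n\ge5$ we have $w_{11}<0$, so the pattern is exceptional.

**The constant $\gamma$.** The point $(\frac7{10},\frac79)$ satisfies $\Phi_{1/2}=0$ and shows that $F(\frac12)<\frac14$. In particular $\gamma<1$. The proofs use no finer numerical information. Numerically, the minimizer is $(\rho_*,\theta_*)\approx(0.693,0.782)$, which gives $\gamma\approx0.9386$ and $e^{-\gamma}\approx0.391$.

## 5 Conclusion

Erdős matrices are the stationary points of a sparse Hopfield energy on the Birkhoff polytope. Estimating the retrieval thresholds shows that almost every face has one in its relative interior. It also gives the exact order of the number of exceptions, and the critical density for sparse patterns. Any complete list answering Erdős's question therefore contains one matrix for almost every zero pattern.

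# Appendix

## A Nomenclature Table

| Symbol | Description |
|---|---|
| $E_n$, $T_n$ | Numbers of Erdős matrices and of feasible patterns |
| $u_i$, $v_j$, $w_{ij}$ | Row threshold, column threshold, and their sum |
| $\ell$, $k$ | The light column and its number of ones |
| $r_i$, $c_j$, $B$ | Line sums and centered pattern, without the light column |
| $\lambda_i$ | Approximate mass of row $i$ outside the light column |
| $I$, $\Phi_\lambda$, $F$ | Binomial rate, leading term of $nw_{ij}$, and obstruction rate |

## B Related Works and Limitations

**Erdős Matrices.** The closest work is Karmakar et al. [2025], whose uniqueness theorem gives $E_n\le T_n$. Theorem 3.1 determines the order of the difference. Tripathi [2025] proved finiteness and rationality. The largest possible denominators are studied in arXiv:2612.16727, and Devendra and Sahu [2026] extend Erdős's question to quantum channels.

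**Sparse Hopfield Models.** The energy is that of Hu et al. [2023], which rests on the sparsemax map of Martins and Astudillo [2016]. Santos et al. [2024] extended such energies from the simplex to other polytopes. The threshold form of $\Pi$ is standard in quadratically regularized transport [Blondel et al., 2018].

**Probabilistic Methods.** The changes of measure below follow Bahadur and Ranga Rao [1960]. Removing one line to gain independence is the leave-one-out method, used for eigenvectors by Abbe et al. [2020], among others.

### B.1 Limitations

We do not determine the constant in the $\Theta$-term of Theorem 3.1. Theorem 3.2 does not describe the probability for bounded $\omega_n$. It also omits the range $np\sim\ln n$, below which the pattern has an empty line with probability tending to one.

## C Proofs of Main Text

We use one consequence of the Berry–Esseen theorem twice. Let $X$ be a constant plus a sum of independent, uniformly bounded variables, with variance $V\ge1$. Then every unit interval has probability $O(V^{-1/2})$. Summing over unit intervals gives, for fixed $\beta>0$ and all real $x$,
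$$\mathbb E\big[e^{-\beta X}\,\mathbb 1\{X\ge x\}\big]=O\big(V^{-1/2}e^{-\beta x}\big).\tag{C.1}$$

### C.1 Theorem 2.1 and Corollary 2.1.1

*Proof of Theorem 2.1.* We have $\Pi(2A)=A$ if and only if $\langle A,P-A\rangle\le0$ for all $P\in\Omega_n$. By Birkhoff's theorem, this says that the right side of (1.1) is at most the left side. Hence conditions 1 and 2 are equivalent.

By the Karush–Kuhn–Tucker conditions, $P\in\Omega_n$ equals $\Pi(Z)$ if and only if $p_{ij}=[z_{ij}-u_i-v_j]_+$ for some $u,v$. For $P=A$ and $Z=2A$, this is condition 3. ∎

*Proof of Corollary 2.1.1.* Let $A,A'$ be Erdős matrices with the same pattern and with thresholds $(u,v)$, $(u',v')$. Since $A-A'$ has zero line sums,
$$\|A-A'\|_F^2=\sum_{i,j}(a_{ij}-a'_{ij})(u_i-u_i'+v_j-v_j')=0 .$$

The coefficient matrix of (2.1) is the matrix of the quadratic form $\sum s_{ij}(u_i+v_j)^2$. Its kernel has one dimension for each connected component. For connected $S$, the kernel is spanned by $\sigma=(\mathbf1,-\mathbf1)$, which is orthogonal to the right side of (2.1). So a solution exists, and $w$ is unique.

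If $w>0$, the matrix $(s_{ij}w_{ij})$ is doubly stochastic and satisfies condition 3. Conversely, condition 3 forces $w\ge0$. ∎

### C.2 Lemma 2.1

*Proof.* Implicit constants depend only on $\eta$, and $j$ ranges over non-light columns. The bound $Z_{ij}\le8\sqrt n$ follows from $\|B\|\le4\sqrt n$ and $|b_{ij}|=\frac12$.

**Step 1: Connectivity.** All $r_i$ and $c_j$ are at least $\eta n-1$. For large $n$ and any $x,y$ with $\sum_ix_i=0$,
$$\sum_{i,j}s_{ij}(x_i+y_j)^2=\sum_ir_ix_i^2+\sum_jc_jy_j^2+2x^{\mathsf T}By\ge\frac{\eta n}2\big(\|x\|^2+\|y\|^2\big).\tag{C.2}$$
So the kernel of this form has dimension at most one, and the graph without $\ell$ is connected. Since $k\ge2$, so is $S$.

**Step 2: Euclidean bound.** Take the solution of (2.1) with $\sum_iu_i=1$. Put $x_i=u_i-\frac1n$ and $y_j=v_j-\frac1n$. If there is a light column, its equation gives
$$w_{i\ell}=\frac1k+x_i-\bar x,\tag{C.3}$$
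where $\bar x$ is the mean of $x$ over the neighbors of $\ell$. Let $\alpha_i=s_{i\ell}w_{i\ell}$, or $\alpha_i=0$ if there is no light column. The remaining equations are
$$\sum_js_{ij}(x_i+y_j)=1-\frac{2r_i}n-\alpha_i,\qquad \sum_is_{ij}(x_i+y_j)=1-\frac{2c_j}n.\tag{C.4}$$

We have $\|r-\frac n2\mathbf1\|\le5n$ and $\|c-\frac n2\mathbf1\|\le4n$. If there is a light column, (C.3) also gives
$$\sum_i\alpha_ix_i=\bar x+\sum_is_{i\ell}(x_i-\bar x)^2\ge-\|x\|.$$
Multiply the equations (C.4) by $x_i$ and $y_j$ respectively, and add. The left side of (C.2) is then at most $11\|x\|+8\|y\|$. Therefore
$$\|x\|+\|y\|=O(1/n),\qquad \alpha_i=1-\lambda_i+O(1/n),\qquad \|\alpha\|_1=O(1).$$

**Step 3: Entrywise bound.** Put $Y=\sum_jy_j$, and rewrite (C.4) as
$$x_i=\frac1{r_i}-\frac2n-\frac{\alpha_i+Y/2+(By)_i}{r_i},\qquad y_j=\frac1{c_j}-\frac2n-\frac{(B^{\mathsf T}x)_j}{c_j}.\tag{C.5}$$
Apply the identity
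$$\frac1t-\frac2n=-\frac{4(t-n/2)}{n^2}+\frac{4(t-n/2)^2}{n^2t}$$
with $t=r_i$ and $t=c_j$. The quadratic terms sum to $O(1/n)$. For the linear terms, note that $c_j-\frac n2=(B^{\mathsf T}\mathbf1)_j$ and $r_i-\frac n2=(B\mathbf1)_i+O(1)$. Step 2 gives $\|By\|_1+\|B^{\mathsf T}x\|_1=O(1)$. Hence
$$\big\|y+4n^{-2}B^{\mathsf T}\mathbf1\big\|_1=O(1/n),\qquad \big\|x+4n^{-2}B\mathbf1\big\|_1=O(1/n+|Y|).$$

The first estimate shows that $Y$ and $(By)_i$ are $O((1+Z_{ij})/n)$. The second then gives the same bound for $(B^{\mathsf T}x)_j$. Substituting into (C.5) and using $nw_{ij}=2+nx_i+ny_j$ proves (2.2).

**Step 4: The light column.** Step 3 gives $nx_i=\lambda_in/r_i-2+O(n^{-1/2})$. Moreover $\frac12\le\lambda_in/r_i\le\frac1\eta+O(1/n)$. Since $n/k\ge1/\eta$, equation (C.3) yields $nw_{i\ell}\ge\frac12-O(n^{-1/2})>0$. ∎

### C.3 Theorem 3.1

Let $S$ be a uniformly random pattern. We need two auxiliary lemmas.

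**Lemma C.1.**

1. $\Pr\big(\|S-\frac12\mathbf1\mathbf1^{\mathsf T}\|>4\sqrt n\big)\le e^{-3n}$.
2. The probability that $S$ is infeasible although every line has at least two ones is $O(n^44^{-n})$.
3. $T_n=2^{n^2}\big(1-2n(n+1)2^{-n}+O(n^44^{-n})\big)$.

*Proof.* (1) Take a $\frac14$-net of the unit sphere with at most $9^n$ points. The norm is at most twice the maximum of $x^{\mathsf T}(S-\frac12\mathbf1\mathbf1^{\mathsf T})y$ over net points $x,y$. By Hoeffding's inequality, each such value exceeds $2\sqrt n$ with probability at most $e^{-8n}$. Finally, $81^ne^{-8n}\le e^{-3n}$.

(2) Suppose $S$ has no $a\times(n-a)$ zero submatrix with $1\le a\le n-1$. By the Frobenius–König theorem, every edge lies in a perfect matching. Averaging these matchings shows that $S$ is feasible. The hypothesis excludes $a=1$ and $a=n-1$. The other cases have total probability at most
$$\sum_{a=2}^{n-2}\binom na^22^{-a(n-a)}=O(n^44^{-n}).$$

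(3) A given line has at most one 1 with probability $(n+1)2^{-n}$. The expected number of pairs of such lines is $O(n^44^{-n})$. If there is exactly one such line, then $S$ is infeasible. Indeed, in a doubly stochastic matrix, an entry that is alone in its row is also alone in its column, and conversely. Now apply the Bonferroni inequalities and part (2). ∎

We next record some properties of $F$. Clearly $F(1)=\ln4$. The function $\Phi_{1/2}$ is convex and $I$ is strictly convex, so $F(\frac12)$ has a unique minimizer $(\rho_*,\theta_*)$. It lies in the open square, because $F(\frac12)<\frac14<I(1)$. It lies on the curve $\Phi_{1/2}=0$, because $\Phi_{1/2}(\frac12,\frac12)>0$. Hence, for some $\mu>0$,
$$(g_1,g_2):=\big(I'(\rho_*),I'(\theta_*)\big)=-\mu\nabla\Phi_{1/2}(\rho_*,\theta_*).$$
Thus $g_1,g_2>0$ and $\rho_*,\theta_*>\frac12$. The constraint set for $F(\frac23)$ is a compact subset of that for $F(\frac12)$ and misses the minimizer. So $F(\frac23)>F(\frac12)$.

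**Lemma C.2.** Let $r$ and $c$ be the sums of a fixed row and a fixed column in a uniform $n\times(n-1)$ 0/1 matrix. Write $\Phi=\Phi_{1/2}(r/n,c/n)$, with $\Phi=\infty$ if $rc=0$.

1. Uniformly for $t\ge0$, $\ \Pr(n\Phi\le t)=O\big(n^{-1/2}e^{-nF(1/2)+\mu t}\big)$.
2. For fixed $t$, the event that $n\Phi<-t$ and $|r-\rho_*n|+|c-\theta_*n|\le n^{2/3}$ has probability $\Omega\big(n^{-1/2}e^{-nF(1/2)}\big)$.

*Proof.* Put $\Lambda=g_1(r-\rho_*n)+g_2(c-\theta_*n)$. Define a law $\mathbb Q$ by giving the entries of the row mean $\rho_*$ and those of the column mean $\theta_*$. Their common entry stays uniform, and all entries stay independent. Since $I'(t)=\ln\frac t{1-t}$, the uniform law has density
$$\Theta(1)\,e^{-nF(1/2)-\Lambda}$$
with respect to $\mathbb Q$. Under $\mathbb Q$, the variance of $\Lambda$ is $\Theta(n)$.

Convexity gives $n\Phi\ge-\Lambda/\mu$. So $n\Phi\le t$ implies $\Lambda\ge-\mu t$, and (C.1) proves part (1).

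For part (2), fix $K>0$. For each integer $r$ with $|r-\rho_*n|\le\sqrt n$, there is an integer $c$ with $K\le\Lambda<K+g_2$. For large $n$ it satisfies $|c-\theta_*n|\le(1+g_1/g_2)\sqrt n$. Taylor's theorem gives $n\Phi\le-K/\mu+C$, with $C$ independent of $K$. Choose $K$ so that this is less than $-t$. By the local de Moivre–Laplace theorem, each of these $\Theta(\sqrt n)$ pairs has $\mathbb Q$-probability $\Omega(1/n)$. Multiplying by the density finishes the proof. ∎

*Proof of Theorem 3.1.* Since $I(\eta)\to\ln2$ as $\eta\to0$, we may fix $\eta$ with
$$2I(\eta)>1\qquad\text{and}\qquad I(\eta)+F(\tfrac23)>\gamma .$$
Call an event *negligible* if its probability is $O(e^{-(\gamma+\delta)n})$ for some $\delta>0$. Because $\gamma<1$, the events in Lemma C.1(1) and (2) are negligible.

Up to three distinct lines overlap in at most two cells. So the probability that they have prescribed sums $t_mn$ is at most
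$$4\exp\Big(-n\sum_mI(t_m)\Big).\tag{C.6}$$

We also need a tail bound for $Z_{ij}$. Fix $\ell$, $i$ and $j\neq\ell$, form $B$ by deleting column $\ell$, and condition on these three lines. Each of the three expressions in $nZ_{ij}$ is then $O(n)$ plus a linear form in the remaining entries of $B$, with coefficients of modulus at most one. Hoeffding's inequality gives an absolute constant $C_1$ such that
$$\Pr(Z_{ij}\ge m\mid\text{the three lines})\le C_1e^{-m^2/C_1}\qquad(m\ge0).\tag{C.7}$$

**Upper bound.** By (C.6), the existence of two light lines is negligible. In a feasible pattern with exactly one light line, that line has at least two ones, as in Lemma C.1(3). Outside a negligible event, every exceptional pattern or its transpose is therefore tame. By symmetry it suffices to count tame ones.

By Corollary 2.1.1 and Lemma 2.1, a tame exceptional pattern has $w_{ij}\le0$ for some $i$ and some non-light $j$. Hence
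$$n\,\Phi_{\lambda_i}(r_i/n,c_j/n)\le C_0(1+Z_{ij})=O(\sqrt n).\tag{C.8}$$
There are three cases. In the first two we use (C.6), compactness, and a union bound over polynomially many choices of lines and sums.

- *Case $\lambda_i=1$.* The probability is at most $e^{-n(F(1)-o(1))}$, which is negligible.
- *Case $\lambda_i<1$ and $k\ge3$.* Here $\lambda_i\ge\frac23$. The probability is at most $e^{-n(I(\eta)+F(2/3)-o(1))}$, which is negligible.
- *Case $\lambda_i<1$ and $k=2$.* Here $\lambda_i=\frac12$. There are at most $n^4$ choices for $\ell$, $j$, $i$ and the other neighbor $i'$ of $\ell$. Column $\ell$ takes its prescribed value with probability $2^{-n}$, and the other columns are uniform. Split according to $m=\lfloor Z_{ij}\rfloor$. By (C.7) and Lemma C.2(1), the first inequality in (C.8) has probability at most
$$\sum_{m\ge0}\Pr\big(n\Phi\le C_0(m+2)\big)\,C_1e^{-m^2/C_1}=O\big(n^{-1/2}e^{-nF(1/2)}\big).$$

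So $S$ is exceptional with probability $O(n^{7/2}e^{-\gamma n})$.

**Lower bound.** Fix $m_0$ with $C_1e^{-m_0^2/C_1}\le\frac14$. For columns $\ell\ne j$ and rows $i\ne i'$, consider the event that all of the following hold:

- (a) Column $\ell$ has ones exactly in rows $i$ and $i'$.
- (b) The pair $(r_i,c_j)$ satisfies the event of Lemma C.2(2) with $t=C_0(1+m_0)$.
- (c) We have $Z_{ij}\le m_0$, and every line other than $\ell,i,j$ has sum within $n^{2/3}$ of $n/2$.

Given the three lines, (c) has probability at least $\frac12$ for large $n$, by (C.7) and Hoeffding's inequality. So the event has probability $\Omega(n^{-1/2}e^{-\gamma n})$.

Since $\rho_*,\theta_*>\frac12$, the pattern determines $(\ell,j,i,i')$. These events are therefore disjoint, and their union has probability $\Omega(n^{7/2}e^{-\gamma n})$. Remove the negligible events of Lemma C.1(1) and (2). Every remaining pattern is tame and feasible, and (2.2) gives $w_{ij}<0$. It is therefore exceptional.

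By Corollary 2.1.1, there are exactly $T_n-E_n$ exceptional patterns. The formula for $E_n$ follows from Lemma C.1(3) and $\gamma<\ln4$. ∎

### C.4 Corollary 3.1.1

*Proof.* The symmetry group has order $2\,n!^2$, so there are at least $E_n/(2\,n!^2)$ classes. By uniqueness, there are at most as many classes as there are orbits of patterns. We count the orbits by Burnside's lemma.

At most $(2n)^m$ pairs of row and column permutations move exactly $m$ lines. Each moves at least $mn/2$ cells, so it fixes at most $2^{n^2-mn/4}$ patterns. Each of the $n!^2$ symmetries involving transposition fixes at most $n$ cells, and hence at most $2^{(n^2+n)/2}$ patterns. The non-identity elements thus contribute $o(2^{n^2})$ in total, which proves the first claim.

Almost every pattern is tame and has all line sums $(\frac12+o(1))n$. Since $E_n\sim2^{n^2}$, the same holds for the pattern of almost every Erdős matrix. Equation (2.2) then gives $w_{ij}=(2+o(1))/n$ uniformly. Finally, $\sum a_{ij}^2=\sum a_{ij}w_{ij}=2+o(1)$. ∎

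### C.5 Theorem 3.2

Put $d=np$. Implicit constants now depend only on $\varepsilon$, and "with high probability" means with probability tending to one. Let $G$ be the $2n\times2n$ adjacency matrix of $S(n,p)$, let $D$ be its diagonal degree matrix, and put $N=G-\mathbb EG$. We use the following published bound.

**Lemma C.3** ([Lei and Rinaldo, 2015, Theorem 5.2]). Fix $c_0,s>0$. Let $G$ be the adjacency matrix of a graph on $\nu$ vertices with independent edges, each of probability at most $\Delta/\nu$, where $\Delta\ge c_0\ln\nu$. Then $\|G-\mathbb EG\|\le C(c_0,s)\sqrt\Delta$ with probability at least $1-\nu^{-s}$.

By this lemma and Chernoff's bounds, there is $c=c(\varepsilon)>0$ such that, with high probability,
$$cd\le\deg a\le4d\ \text{ for every vertex }a,\qquad \|N\|=O(\sqrt d).\tag{C.9}$$

For a sufficiently large constant $C$, call $\zeta\in\mathbb R^n$ *good* if $\|\zeta\|_\infty\le C$ and $p\|\zeta\|^2\le C$. When $d\le3\ln n$, we also require $p\,|\sum_b\zeta_b|\le C$.

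**Lemma C.4.** For each vertex $a$ there is a random vector $\zeta^a$, indexed by the opposite side and independent of the edges at $a$, with the following property. With high probability, the graph is connected, every $\zeta^a$ is good, and (2.1) has a solution whose value at each vertex $a$ is
$$\frac{2d-X_a+O(1)}{2d\deg a},\qquad\text{where }X_a=\sum_{b\sim a}(1+2\zeta^a_b).\tag{C.10}$$

*Proof.* We work on the event (C.9).

**Step 1: Euclidean bound.** Recall $\sigma=(\mathbf1,-\mathbf1)$, and define
$$M=D+G+\tfrac p2\sigma\sigma^{\mathsf T}=D+\tfrac p2\mathbf1\mathbf1^{\mathsf T}+N .$$
Its least eigenvalue is $\Omega(d)$. So the kernel of $D+G$ has dimension one, and the graph is connected.

Let $z=-M^{-1}N\mathbf1$. Then $\|z\|=O(\sqrt{n/d})$. Since $\sigma^{\mathsf T}M=d\sigma^{\mathsf T}$ and $\sigma^{\mathsf T}N\mathbf1=0$, we have $\sigma^{\mathsf T}z=0$. Thus $(D+G)z=-N\mathbf1$, and $(u,v)=(\frac12\mathbf1+z)/d$ solves (2.1). Writing $R_a=\sum_{b\sim a}z_b$, the equation at $a$ becomes
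$$\frac12+z_a=\frac{2d-\deg a-2R_a}{2\deg a}.\tag{C.11}$$

**Step 2: Removing one line.** Replace each potential edge at $a$ by an edge of weight $p$. Define $N^a$, $M^a$ and $z^a$ from this weighted graph as above, with $z^a=0$ if $M^a$ is singular. Let $\zeta^a$ be the restriction of $z^a$ to the side opposite $a$. It is independent of the edges at $a$.

The matrix $N^a$ is $N$ with row and column $a$ set to zero. The new degree of $a$ is $d$, and other degrees change by at most one. Hence the least eigenvalue of $M^a$ is $\Omega(d)$, and $p\|\zeta^a\|^2=O(1)$.

Put $m=1+\|z\|_\infty$, and let $e_b$ denote the coordinate vectors. Subtracting the two systems gives
$$M^a(z^a-z)=\sum_bN_{ab}(1+z_a+z_b)(e_a+e_b)=te_a+h,$$
where $|t|=O(md)$ and $\|h\|=O(m\sqrt d)$. We have $M^ae_a=de_a+\frac p2\mathbf1$ and $\|\frac p2\mathbf1\|\le\sqrt d$. Therefore
$$\big\|z^a-z-(t/d)e_a\big\|=O(m/\sqrt d).\tag{C.12}$$
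In particular $\|\zeta^a\|_\infty=O(m)$. By the Cauchy–Schwarz inequality,
$$R_a=\sum_{b\sim a}\zeta^a_b+O(m).\tag{C.13}$$

**Step 3: Uniform bound.** The set $U_a=\{b:|\zeta_b^a|>1\}$ is independent of the edges at $a$. On (C.9), it satisfies $p|U_a|\le C$. Put $q=\lceil d/\sqrt{\ln d}\rceil$. For large $n$, the probability that $p|U_a|\le C$ and $a$ has at least $q$ neighbors in $U_a$ is at most $(eC/q)^q\le n^{-2}$.

So, with high probability, (C.13) gives $|R_a|\le\deg a+o(d)\,m$ for all $a$. Equation (C.11) then gives $m\le O(1)+o(m)$, and hence $m=O(1)$. Now (C.11) and (C.13) yield (C.10).

**Step 4: The mean.** Suppose $d\le3\ln n$. By Chebyshev's inequality, $|\mathbf1^{\mathsf T}N\mathbf1|\le n$ with high probability. Since $M\mathbf1=2d\mathbf1+2N\mathbf1$,
$$2d\,\mathbf1^{\mathsf T}z=-\mathbf1^{\mathsf T}N\mathbf1-2z^{\mathsf T}N\mathbf1=O(n).$$
Together with $\sigma^{\mathsf T}z=0$, this shows that the sum of $z$ over either side is $O(1/p)$. By (C.12), the sum of $\zeta^a$ differs from it by $O(\sqrt{n/d})=O(1/p)$. So every $\zeta^a$ is good. ∎

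*Proof of Theorem 3.2.* Write $\kappa=\ln4-1$, and note that $\kappa>\frac13$. When $d\le3\ln n$, we have
$$nd^{-1/2}e^{-\kappa d}=\Theta(e^{-\omega_n}).\tag{C.14}$$

**The case $\omega_n\to+\infty$.** Let $C_2$ bound the error term in (C.10). Condition on a good value $\zeta^a=\zeta$. Then
$$\mathbb E\,2^{X_a}\le\exp\Big(p\sum_b\big(2^{1+2\zeta_b}-1\big)\Big)=\exp\Big(d+4p\ln2\sum_b\zeta_b+O(1)\Big).$$

First suppose $d>3\ln n$. The Cauchy–Schwarz inequality gives $p\,|\sum_b\zeta_b|=O(\sqrt d)$. By Markov's inequality,
$$\Pr(X_a\ge2d-C_2)\le e^{-\kappa d+O(\sqrt d)}=o(1/n).$$

Now suppose $d\le3\ln n$, so that $\mathbb E\,2^{X_a}=O(e^d)$. Reweight the law of the edges at $a$ by $2^{X_a}/\mathbb E\,2^{X_a}$. The edges remain independent and have probabilities $\Theta(p)$. The new variance of $X_a$ is $\Theta(p)\sum_b(1+2\zeta_b)^2=\Theta(d)$. Applying (C.1) under the new law with $\beta=\ln2$, and then (C.14), gives
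$$\Pr(X_a\ge2d-C_2)=O\big(e^d\,d^{-1/2}\,4^{-d}\big)=o(1/n).$$

In both ranges, a union bound and Lemma C.4 show that all $2n$ thresholds are positive with high probability. By Corollary 2.1.1, the pattern carries an Erdős matrix.

**The case $\omega_n\to-\infty$.** Here $d\le3\ln n$ for large $n$. Put $s=\min\{|\omega_n|/2,\,d^{1/4}\}$ and $L=\lceil2d+s\rceil$. The number of rows of degree exactly $L$ is binomial. By Stirling's formula and (C.14), its mean is
$$Q=(1+o(1))\,\frac{ne^{-d}d^L}{L!}=\Theta\big(e^{|\omega_n|}2^{-s}\big)\to\infty .$$
With high probability there are at least $Q/2$ such rows.

Condition on a good value $\zeta^a=\zeta$ and on $\deg a=L$. The neighbors of $a$ form a uniformly random $L$-subset. So $\sum_{b\sim a}\zeta_b$ has mean $\frac Ln\sum_b\zeta_b=O(1)$ and variance at most $\frac Ln\|\zeta\|^2=O(1)$. By Chebyshev's inequality, it is less than $-s/4$ with probability $o(1)$.

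Thus the expected number of rows $a$ with degree $L$, good $\zeta^a$, and $X_a<2d+s/2$ is $o(Q)$. By Markov's inequality and Lemma C.4, with high probability some row $i$ has $X_i\ge2d+s/2$. Since $s\to\infty$, equation (C.10) gives $u_i<0$.

The same argument gives a column $j$ with $v_j<0$ in the same solution. Then $w_{ij}<0$, and by Corollary 2.1.1 the pattern carries no Erdős matrix. ∎
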